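# Shared Wells in Gas-Lift K-Covers: Balanced Designs and Approximate Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—The facet criterion for K-cover inequalities in lift-gas allocation calls for a strict K-cover. In such a cover, every choice of $K$ last wells (heads), together with their predecessors, exceeds the gas supply by less than one step of the piecewise linearization. This paper determines how much gas the cover must carry if a well of unit rate precedes exactly $d$ of its $h\ge2K$ heads and the step is $\varepsilon<1$. For fixed $d$ and $\varepsilon$, barring finitely many $\varepsilon$ for each $d$, the least amount is $\Theta(h+K^g/(\ln K)^{g-1})$ as $K\to\infty$. The exponent $g$ is the approximate degree of the AND of $d$ bits with error $\varepsilon/2$. If no well has rate below one and $h$ is polynomial in $K$, the least amount is $\Theta(h^g)$. In that regime, a cover with polynomially bounded gas is rigid: each well either precedes a bounded number of heads or is needed by every choice of $K$ heads. A Fisher-type inequality follows for designs of large strength with unequal block sizes.**

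## I. INTRODUCTION

The wells of a gas-lifted oil field compete for a limited supply of compressed gas, and some may run only when others do. Camponogara and de Conto [1] linearized the performance curves of the wells and adapted Boyd's K-cover inequalities [2] to the resulting integer program. Their facet criterion applies to *strict* K-covers, whose definition ties the precedence graph to the spacing of the probe points. Earlier work on the precedence-constrained knapsack polytope concerns the lifting of covers and K-covers [3], [4] and clique-based facets [5]. To our knowledge, it does not ask which precedence structures can carry a K-cover.

The example in [1] prompts the question. Its cover has three shared wells, but every admissible choice of heads needs all three, so they merely subtract a constant from the supply. A well that is needed by some choices and not by others disturbs the balance that strictness demands, and other wells must make up for it. How much gas does that take, and how many heads can such a well precede?

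This paper gives three answers for covers with large $K$ and at least $2K$ heads.

1. When a well precedes a fixed number $d$ of heads, we find the least gas up to a constant factor, except at finitely many steps (Theorem 1). Its exponent is $d$ for very small steps, but only of order $\sqrt d$ when the step is a fixed fraction of the well's rate.
2. Suppose that the number of heads is polynomial in $K$, the gas is polynomial in the number of heads, and the step is at most a fixed fraction, below one, of every non-head rate. We then find the largest number of heads that a well can precede without being needed by every choice (Theorem 2).
3. In the same range of parameters, we bound how far a K-cover can cut when no well is needed by every choice, and we bound the number of blocks of a $K$-wise balanced design.

The closest classical result is the inequality of Ray-Chaudhuri and Wilson [6] for designs with equal block sizes. Its rank argument does not reach the unequal, weighted and approximate designs that arise here. We use symmetrization [7], the duality of Chebyshev approximation [8], and known estimates of approximate degree [9]–[11]. Linial and Nisan [12] first connected the sizes of unions to this kind of polynomial approximation. In our setting no bound on the degree is assumed, and the main task is to derive one from positivity and total weight.

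The sections that follow define the price of sharing, restate it for weighted set systems, determine its order, and draw the consequences.

## II. PROBLEM DEFINITION

A *field* is given by the following data from [1]:

- wells $1,\dots,N$ and an acyclic precedence graph $G$, where $m\preceq n$ means that $m=n$ or that a path leads from $m$ to $n$;
- probe rates $0=q^{n,0}<q^{n,1}<\dots<q^{n,\kappa(n)}$ for each well $n$; and
- a gas supply $q^{max}$.

For $2\le k\le\kappa(n)$, the binary variable $x_{n,k}$ indicates that well $n$ runs at level $k$, with injection in $[q^{n,k-1},q^{n,k}]$. Every feasible allocation satisfies

$$\textstyle\sum_k x_{n,k}\le1\quad\text{for all }n,\tag{1}$$
$$\textstyle\sum_k x_{n,k}\le\sum_k x_{m,k}\quad\text{for }m\preceq n,\tag{2}$$
$$\textstyle\sum_{n,k}q^{n,k-1}x_{n,k}\le q^{max}.\tag{3}$$

The *rate* of a pair $(n,k)$ is $q^{n,k-1}$, and its *step* is $q^{n,k-1}-q^{n,k-2}$. We write $\gamma(S)$ for the total rate of a set $S$ of pairs.

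*Definition 1:* [1] A *cover* is a set $C$ of pairs such that:

i) its wells are distinct and closed under predecessors;

ii) every pair has level 2, except possibly the *heads*, which are the pairs whose well precedes no other well of $C$; and

iii) $\gamma(C)>q^{max}$.

We identify each pair of $C$ with its well. Let $H$ be the set of heads and $h=|H|$. For $S\subseteq H$, let $\Phi_S$ consist of $S$ and all its predecessors.

*Definition 2:* [1] A cover is a *strict K-cover* if every $S\subseteq H$ with $|S|=K$ satisfies

$$q^{max}<\gamma(\Phi_S)<q^{max}+\min\{\text{step of }n:n\in S\}.\tag{4}$$

Such a cover yields the valid inequality

$$\textstyle\sum_{(n,k)\in H}x_{n,k}\le K-1.\tag{5}$$

*Definition 3:* For a well $m$ of $C$, let $D_m=\{n\in H:m\preceq n\}$. The *fan-out* of $m$ is $|D_m|$. The well is *avoidable* if $|D_m|\le h-K$, that is, if some $K$ heads do not need it.

The facet criterion of [1, Proposition 5] requires that no well be needed by all sets of $K-1$ heads. It holds whenever all wells are avoidable, as they will be in our constructions.

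*Definition 4:* The *price of sharing* $\Pi(h,K,d,\varepsilon)$ is the infimum of $\gamma(C)/w$ over all fields, all $w>0$ and all strict K-covers $C$ such that:

i) $C$ has $h$ heads, each of step $\varepsilon w$; and

ii) some non-head well of $C$ has rate $w$ and fan-out $d$.

The price $\Pi^+(h,K,d,\varepsilon)$ is defined in the same way, with the further condition that every well of $C$ has rate at least $w$.

We take $0<\varepsilon<1$ throughout, since a step larger than $w$ absorbs the well without compensation.

## III. SET-SYSTEM FORMULATION

*Definition 5:* A *$(K,t)$-system* is a finite family of subsets $D_m$, with weights $w_m>0$, of a set $H$ of $h=K+t$ points. Members may be repeated or empty. We put

$$W=\sum_m w_m,\qquad p(T)=\sum_{m:\,D_m\subseteq T}w_m\quad(T\subseteq H,\ |T|=t).$$

The *spread* of the system is $\max p-\min p$.

*Proposition 1:*

i) If the heads of a strict K-cover $C$ have steps at most $\delta$, then the sets $D_m$, weighted by the rates, form a $(K,h-K)$-system with $W=\gamma(C)$ and spread less than $\delta$.

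ii) Let $K\ge2$ and $w>0$, and take a $(K,t)$-system with nonempty members and spread less than $\delta$. Then some field has a strict K-cover whose non-head wells are the members, with rates $w_m$, and whose heads are the points, each with step $\delta$ and rate $w+\delta$.

*Proof:* (i) A well $m$ lies in $\Phi_S$ exactly when $D_m$ meets $S$. Hence $\gamma(\Phi_S)=W-p(H\setminus S)$, and (4) gives the claim.

(ii) Make each member $m$ a well at level 2, with $q^{m,1}=w_m$ and arcs to the points of $D_m$. Make each point $n$ a well at level 3, with $q^{n,1}=w$ and $q^{n,2}=w+\delta$. The numbers

$$\gamma(\Phi_S)=K(w+\delta)+W-p(H\setminus S)$$

fill part of a closed interval of length less than $\delta$. A supply just below that interval satisfies (4). ■

Since $K\ge2$, any one head fits within this supply together with its predecessors, with room to spare. The last probe rate of each well can therefore be chosen to meet the full-dimensionality condition of [1, Proposition 3].

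A *$K$-wise balanced design* is a family of blocks in which all $K$-sets of points lie in the same number of blocks. A system with unit weights has spread zero exactly when the complements $H\setminus D_m$ form such a design. Strict K-covers are thus weighted, approximate designs.

We will average over the symmetries of one member, as in [7]. Fix $D\subseteq H$ with $|D|=d$. For $\max\{0,d-K\}\le s\le\min\{d,t\}$, let $F(s)$ be the mean of $p(T)$ over the $t$-sets with $|T\cap D|=s$. Say that a member has *type* $(i,j)$ if it has $i$ points in $D$ and $j$ points outside $D$. Its contribution to $F(s)$ is $w_mB_i(s)\varphi_j(s)$, where

$$B_i(s)=\binom si\Big/\binom di,\qquad \varphi_j(s)=\binom{t-s}{j}\Big/\binom{h-d}{j}.\tag{6}$$

On $\{0,\dots,d\}$, the function $B_d$ is the indicator of $s=d$. It is the AND of $d$ bits, written in terms of their sum.

## IV. THE PRICE OF SHARING

The following conventions apply from here on:

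- $\Delta f(s)=f(s+1)-f(s)$ and $(u)_J=u(u-1)\cdots(u-J+1)$;
- the *oscillation* of a function is its maximum minus its minimum;
- a function on $\{0,\dots,d\}$ is *absolutely monotone* if it and all its differences are nonnegative; and
- asymptotic notation refers to $K\to\infty$, with constants that depend only on the parameters declared fixed.

Products of absolutely monotone functions are absolutely monotone, by the Leibniz rule

$$\Delta^i(uv)(s)=\sum_{r=0}^i\binom ir\Delta^ru(s)\,\Delta^{i-r}v(s+r).\tag{7}$$

### A. Approximate Degree

*Definition 6:* $E_r(d)$ is the least oscillation of $B_d-P$ on $\{0,\dots,d\}$ over polynomials $P$ of degree at most $r$. We let $g(d,\varepsilon)$ be the least $r$ with $E_r(d)\le\varepsilon$.

Thus $E_r(d)$ is twice the best uniform error, and $g(d,\varepsilon)$ is the approximate degree of AND with error $\varepsilon/2$. We have $E_0(d)=1$, $E_r(d)=0$ for $d\le r$, and $E_r(r+1)=2^{-r}$. Restricting to the largest points shows that $E_r(d)$ is nondecreasing in $d$.

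For errors $\xi\in[2^{-d},1/3]$, the approximate degree of AND is $\Theta(\sqrt{d\ln(1/\xi)})$ [10], [11]. Therefore, with absolute constants,

$$g(d,\varepsilon)=\Theta\big(\min\{d,\sqrt{d\ln(1/\varepsilon)}\}\big)\qquad(0<\varepsilon\le2/3).\tag{8}$$

The next two propositions are standard facts, in the form in which we need them.

*Proposition 2:* Let $r\ge1$, and let $y_0,y_1$ be integers with $0\le y_0\le y_1/2$ and $y_1\ge4r$. If a polynomial $L$ of degree at most $r$ has oscillation at most $\omega$ on the integers of $[y_0,y_1]$, then

$$|L(0)-L(y_0)|\le c_r\,\omega\,y_0/y_1,$$

where $c_r$ depends only on $r$. Consequently, $E_r(d)\to1$ as $d\to\infty$.

*Proof:* Put $\tau=\lfloor y_1/(2r)\rfloor$ and $u=y_0/\tau$, so that $u\le4ry_0/y_1\le2r$. Newton's formula at the nodes $y_0,y_0+\tau,\dots,y_0+r\tau$ gives

$$L(0)-L(y_0)=\sum_{i=1}^r\binom{-u}{i}\ell_i,$$

where the differences $\ell_i$ satisfy $|\ell_i|\le2^i\omega$. Each binomial coefficient is at most $u$ times a constant in absolute value, which proves the first claim.

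A polynomial $P$ attaining $E_r(d)$ has oscillation at most 1 on $\{0,\dots,d-1\}$. The first claim, applied to $P(d-y)$, gives $|P(d)-P(d-1)|\le c_r/d$ for large $d$. Hence $E_r(d)\ge1-c_r/d$. ■

*Proposition 3:* For $1\le g\le d$, there is a linear functional $\mu$ on the functions on $\{0,\dots,d\}$ such that:

i) $\mu(B_d)=1$;

ii) $|\mu(f)|\le2\max|f|/E_{g-1}(d)$ for all $f$; and

iii) $\mu(f)$ is a fixed nonnegative combination of the values $\Delta^gf(s)$, $0\le s\le d-g$.

*Proof:* For a set $X$ of nodes, let $[X]$ be the divided difference on $X$, and let $\|[X]\|$ be the sum of the absolute values of its coefficients. The best uniform error of approximating $f$ on a finite set by polynomials of degree less than $g$ is the maximum of $|[X]f|/\|[X]\|$ over its subsets $X$ of size $g+1$ [8, Ch. 2].

Choose a maximizing $X$ for $f=B_d$. The error is positive, so $X$ contains $d$. As $d$ is the largest node, $[X]B_d>0$. Then $\mu=[X]/([X]B_d)$ satisfies (i) and (ii).

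If the nodes of $X$ are consecutive, $[X]$ is a positive multiple of a $g$-th difference. Otherwise, let $Y$ be $X$ together with a missing integer between its ends. By the recurrence for divided differences, $[Y\setminus\{y\}]$ is an affine function of $y\in Y$. So $[X]$ is a convex combination of $[Y\setminus\{\min Y\}]$ and $[Y\setminus\{\max Y\}]$. Both have a shorter span than $X$, and (iii) follows by induction. ■

### B. Lower Bounds

The functional $\mu$ is nonnegative on absolutely monotone functions. The contributions in (6) need not be of this kind, because $\varphi_j$ decreases. A single multiplier close to 1 repairs all the relevant contributions at once.

*Proposition 4:* Fix $d$, $\varepsilon$ and $g\ge1$ with $E_{g-1}(d)>\varepsilon$. Consider $(K,t)$-systems with $t\ge K/4$ and spread at most $\varepsilon$ that have a member $D$ of size $d$ and weight at least 1. Then:

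i) $W=\Omega(K^g/(\ln K)^{g-1})$; and

ii) $W=\Omega(h^g)$ if, for a fixed $J_0\ge1$, no member has size in $(J_0,t]$.

*Proof:* Members larger than $t$ do not affect $p$, so we discard them. Note that $g\le d$ and $h\le5t$. We use the function $F$ of Section III on $\{0,\dots,d\}$. Put $\beta=1/K$ in case (i) and $\beta=1/h$ in case (ii).

(*Part I: estimates for $\varphi_j$*) For $K\ge2d$,

$$\varphi_j(s)\le\varphi_j(0)\le\big(t/(h-d)\big)^j\le e^{-jK/(2h)}.\tag{9}$$

For $1\le r\le j\le t$ and $0\le s\le d-r$,

$$|\Delta^r\varphi_j(s)|=\binom{t-s-r}{j-r}\Big/\binom{h-d}{j}\le(j/t)^r\varphi_j(0),$$

and the difference vanishes if $r>j$. By (9), the right side is at most $r!\,(2h/(tK))^r\le r!\,(10/K)^r$. In case (ii) it is also at most $(5J_0/h)^r$. In both cases, uniformly over the members,

$$\Delta^r\varphi_j=O(\beta^r)\qquad(1\le r\le d).\tag{10}$$

(*Part II: the multiplier*) In case (i) we may assume $W\le K^g$, and we take $J=\lceil2(g+1)(h/K)\ln K\rceil$. In case (ii) we take $J=J_0$. By (9), the members with $j>J$ contribute at most $1/K$ to $F$.

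Put $U=J/t$. It is $\Theta(\ln K/K)$ in case (i) and $\Theta(1/h)$ in case (ii). Hence $\beta=O(U)$ and $U\to0$, and $J\le t-d$ for large $K$. Define

$$\rho(s)=(t-d)_J/(t-s)_J,$$

so that $0<\rho\le1$ and $\rho(d)=1$. For integers $I\ge0$ and $u\ge d+I$, induction on $r$ gives

$$\Delta^r\frac1{(u-s)_I}=\frac{I(I+1)\cdots(I+r-1)}{(u-s)_{I+r}}\ge0\qquad(0\le s\le d-r).\tag{11}$$

In particular, $\Delta^r\rho=O(U^r)$. For $j\le J$, the product $\rho\varphi_j$ is a positive multiple of $1/(t-j-s)_{J-j}$, so it is absolutely monotone by (11). Each $B_i$ is absolutely monotone too. Hence $\mu(\rho B_i\varphi_j)\ge0$ whenever $j\le J$.

(*Part III: applying $\mu$*) Write $F=F_0+F_1+F_2$, where:

- $F_0$ collects the members with $i=0$;
- $F_1$ collects those with $i\ge1$ and $j\le J$; and
- $F_2$ collects the rest, so that $0\le F_2\le1/K$.

The member $D$ has type $(d,0)$, and $\rho B_d=B_d$. Together with Part II, this gives

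$$\mu(\rho F_1)\ge1.\tag{12}$$

Let $\eta$ be $F$ minus the midpoint of the range of $p$, so that $|\eta|\le\varepsilon/2$. Let $Z=F_0(0)-F_0$. Since $F(0)=F_0(0)$,

$$F_1=\eta-\eta(0)+Z-F_2.$$

Proposition 3 gives

$$\mu(\rho\eta)\le\varepsilon/E_{g-1}(d),\qquad \mu(\rho)=O(U^g),\qquad \mu(\rho F_2)=O(1/K).$$

By (10), $\Delta^rZ=O(W\beta^r)$ for $r\ge1$. Also $Z=O(W\beta)$, because $Z(0)=0$. The Leibniz rule then yields $\Delta^g(\rho Z)=O(W\beta U^{g-1})$, and the same bound holds for $\mu(\rho Z)$. Substituting in (12),

$$1\le\varepsilon/E_{g-1}(d)+o(1)+O(W\beta U^{g-1}).$$

The first term is a constant below 1. Thus $W=\Omega(\beta^{-1}U^{1-g})$, which is the claim in both cases. ■

The hypothesis of case (ii) holds automatically when the weights are bounded below and their sum is polynomial in $K$.

*Proposition 5:* Fix $\varepsilon$ and an integer $a\ge1$. There is $J_0$ such that the following holds for large $K$. Suppose that a $(K,t)$-system has $t\ge K$, spread at most $\varepsilon$ and $W\le K^a$, and that every member with two or more points has weight at least 1. Then no member has size in $(J_0,t]$.

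*Proof:* By Proposition 2, we can choose $J_0\ge2$ with $E_a(J_0)>\varepsilon$.

(*Part I: intermediate sizes*) Suppose that a member $D$ has $J_0\le|D|\le t-K/4$. Choose $X\subseteq D$ with $|X|=|D|-J_0$, and delete $X$ from $H$ and from every member. The result is a $(K,t')$-system with $t'=t-|X|\ge K/4$. Its function is $T'\mapsto p(T'\cup X)$, so its spread is at most $\varepsilon$. Proposition 4(i), with $g=a+1$, gives $W=\Omega(K^{a+1}/(\ln K)^a)$, a contradiction.

Each member of size at most $t$ is therefore either *small*, of size less than $J_0$, or *large*, of size greater than $t-K/4$.

(*Part II: large sizes*) Suppose that $D$ is large, and let $d=|D|$, which now grows with $K$. For integers $0\le y\le y_1=\lfloor K/4\rfloor$, write

$$F(d-y)=L(y)+R(y),$$

where $L$ comes from the small members and $R$ from the large ones. By (6), $L$ is a polynomial of degree less than $J_0$. The member $D$ gives $R(0)\ge1$.

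Let $D'$ be a large member contained in some $t$-set $T$ with $|D\setminus T|=y$. Then

$$|D'\setminus D|\le|T\setminus D|=t-d+y<K/2,$$

so $|D'\cap D|>t-3K/4\ge d/4$. In the average defining $F(d-y)$, the set $D\setminus T$ is a uniformly random $y$-subset of $D$. It avoids $D'$ with probability at most $(3/4)^y$. Hence

$$0\le R(y)\le K^a(3/4)^y\le1/K\qquad\text{for }y\ge y_0=\lceil4(a+1)\ln K\rceil.$$

It follows that $L$ has oscillation at most 2 on the integers of $[y_0,y_1]$. Proposition 2 gives $L(0)-L(y_0)=O(\ln K/K)$. Then $F(d)-F(d-y_0)\ge1-o(1)>\varepsilon$, contrary to the bound on the spread. ■

### C. The Order of the Price

*Theorem 1:* Fix $d\ge1$ and $0<\varepsilon<1$, let $g=g(d,\varepsilon)$, and suppose that $E_g(d)\ne\varepsilon$. As $K\to\infty$:

i) uniformly for $h\ge2K$,
$$\Pi(h,K,d,\varepsilon)=\Theta\Big(h+\frac{K^g}{(\ln K)^{g-1}}\Big);$$

ii) for each fixed $b>1$, uniformly for $2K\le h\le K^b$,
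$$\Pi^+(h,K,d,\varepsilon)=\Theta(h^g).$$

The condition $E_g(d)\ne\varepsilon$ excludes fewer than $d$ values of $\varepsilon$ and is needed only for the upper bounds.

*Proof:* Scale the rates so that $w=1$, and put $t=h-K$.

(*Lower bounds*) The rate of a head is at least its step, so $\gamma(C)\ge\varepsilon h$. Since $E_{g-1}(d)>\varepsilon$, Propositions 1 and 4(i) give the other term in (i). For (ii), we may assume $\gamma(C)\le h^g\le K^{\lceil bg\rceil}$. Proposition 5 then supplies the hypothesis of Proposition 4(ii).

(*Upper bounds*) Choose a polynomial $P$ of degree at most $g$ such that $P(0)=0$ and $B_d-P$ has oscillation less than $\varepsilon$. Fix a $d$-set $D\subseteq H$ and write $s=|T\cap D|$. We construct systems in which $D$ is a member of weight 1 and

$$p(T)=B_d(s)-P(s)+\text{constant}.\tag{13}$$

Proposition 1(ii) turns such a system into a cover with $\gamma(C)=W+(1+\varepsilon)h$.

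For (ii), write $P(s)=\sum_{i=1}^g\pi_i\binom si$ and let $\Lambda=1+\max_i|\pi_i|$. In addition to $D$, take every set $Y\subseteq H$ with $1\le|Y|\le g$. Give it weight $\Lambda-\pi_{|Y|}$ if $Y\subseteq D$, and weight $\Lambda$ otherwise. Then (13) holds, all weights are at least 1, and $W=O(h^g)$.

For (i), we use two sizes,

$$J_1=\lceil h/K\rceil,\qquad J_2=\lceil h\ln K/(6K)\rceil.$$

For $l=1,2$, put $U_l=J_l/t$ and

$$\psi_l(s)=\varphi_{J_l}(s)/\varphi_{J_l}(0)=(t-s)_{J_l}/(t)_{J_l}.$$

Then $U_1=\Theta(1/K)$ and $U_2=\Theta(\ln K/K)$. With a constant $M_0$ to be chosen, define

$$M=\frac{M_0}{U_1U_2^{g-1}},\qquad \sigma=\frac1{\psi_2},\qquad Q=\sigma\cdot\big(M(1-\psi_1)-P\big).$$

We show that $Q$ is absolutely monotone. Since $J_2\to\infty$, (11) gives $\Delta^r\sigma=(1+o(1))U_2^r$ for $0\le r\le d$. The function $1-\psi_1$ vanishes at 0. Its first difference there is $U_1$, and its $r$-th difference there is at most $U_1^r$ in absolute value. Because $U_1=o(U_2)$, the Leibniz rule gives, for $1\le i\le d$,

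$$M\,\Delta^i\big(\sigma\cdot(1-\psi_1)\big)(0)=(i+o(1))\,M_0U_2^{\,i-g},$$
$$\Delta^i(\sigma P)(0)=O\big(U_2^{\max\{i-g,0\}}\big).$$

The constant in the second estimate does not depend on $M_0$. For a large enough $M_0$, all the differences $\Delta^iQ(0)$ with $1\le i\le d$ are therefore positive. As $Q(0)=0$, Newton's formula gives

$$Q=\sum_{i=1}^dQ_iB_i,\qquad Q_i>0,\qquad \sum_{i=1}^dQ_i=Q(d)=O(M/K+1).$$

The system consists of:

- the member $D$, with weight 1;
- the sets of type $(0,J_1)$, which share the weight $M/\varphi_{J_1}(0)$ equally; and
- for each $1\le i\le d$, the sets of type $(i,J_2)$, which share the weight $Q_i/\varphi_{J_2}(0)$ equally.

By symmetry and (6), $p(T)=B_d+M\psi_1+Q\psi_2=B_d-P+M$, which is (13).

It remains to bound $W$. We have $1-y\ge e^{-2y}$ on $[0,2/3]$. Thus, for $J\le h/4$,

$$\varphi_J(0)\ge\prod_{r=0}^{J-1}\Big(1-\frac K{h-r}\Big)\ge e^{-3JK/h}.$$

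Hence $1/\varphi_{J_1}(0)=O(1)$ and $1/\varphi_{J_2}(0)=O(\sqrt K)$. Since $M=\Omega(K)$, we obtain

$$W=O\big(M+\sqrt K\,(M/K+1)\big)=O(M)=O\big(K^g/(\ln K)^{g-1}\big).\qquad\blacksquare$$

The saving in (i) comes from a very large number of wells with very small rates. Part (ii) shows that such wells are essential to it.

### D. Illustrative Example

Let $d=4$. Table I gives the exponent as a function of the step.

TABLE I
EXPONENT OF THE PRICE FOR FAN-OUT 4

| $\varepsilon$ | $(3/4,1)$ | $(1/3,3/4)$ | $(1/8,1/3)$ | $(0,1/8)$ |
|---|---|---|---|---|
| $g$ | 1 | 2 | 3 | 4 |

The threshold $E_2(4)=1/3$ is attained by $P(s)=s(s-3)/6$. To see the corresponding cover, take $h=10$ and $K=5$ with the following wells:

- heads 1–4 have rate 5, and the other six heads have rate 4;
- one well of rate $w=3$ precedes heads 1–4; and
- each pair of heads has its own common predecessor, of rate 3 if both heads are among 1–4, and of rate 4 otherwise.

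Then $\gamma(C)=221$ and

$$p(T)=60+3B_4(s)-\binom s2+s.$$

For $s=0,\dots,4$, this equals $60,61,61,60,61$. Every five heads thus need 160 or 161 units of gas. With $q^{max}=159.9$ and steps of $1.2$, the cover is strict.

The same pattern works for every $h\ge2K$ and uses $O(h^2)$ gas. If the step is reduced to $0.9$, then $\varepsilon=0.3$, and Theorem 1(ii) demands gas of order $h^3$ in its range of $h$ and $K$.

## V. COVERS WITH POLYNOMIAL GAS

For an integer $a\ge1$, let

$$d^*(a,\varepsilon)=\max\{d:E_a(d)\le\varepsilon\}.$$

This is finite by Proposition 2. It equals $a$ when $\varepsilon<2^{-a}$. By (8), it is $\Theta(a+a^2/\ln(1/\varepsilon))$ when $\varepsilon\le2/3$.

*Theorem 2:* Fix an integer $a\ge1$ and reals $A>0$, $b>1$ and $0<\varepsilon<1$. Let $K$ be sufficiently large, and let $C$ be a strict K-cover with $h$ heads, where $2K\le h\le K^b$. Suppose that, for some $w>0$:

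i) every head has step at most $\varepsilon w$;

ii) every non-head well has rate at least $w$; and

iii) $\gamma(C)\le Ah^aw$.

Then every avoidable well has fan-out at most $d^*=d^*(a,\varepsilon)$. If $E_a(d^*)\ne\varepsilon$ and $A$ is large enough, fan-out $d^*$ occurs.

*Proof:* Scale so that $w=1$, and pass to the system of Proposition 1. Its weight is at most $K^{\lceil ab\rceil+1}$ for large $K$. By Proposition 5, the avoidable wells have fan-out at most a constant $J_0$.

Suppose that one has fan-out $d$ with $d^*<d\le J_0$. It is not a head, so its rate is at least 1. Also $E_a(d)>\varepsilon$. Proposition 4(ii), with $g=a+1$, gives $\gamma(C)=\Omega(h^{a+1})$, contrary to (iii). Only finitely many $d$ are involved, so one threshold on $K$ serves for all of them.

For the last claim, use the construction of Theorem 1(ii) with a polynomial of degree at most $a$ that attains $E_a(d^*)$. ■

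Bounded fan-out limits how much inequality (5) can cut.

*Corollary 1:* Under the hypotheses of Theorem 2, suppose that all wells of $C$ are avoidable. Then every real $x\ge0$ satisfying (1)–(3) has

$$\sum_{(n,k)\in H}x_{n,k}\le(d^*+1)K.$$

*Proof:* For a head $(n,k)$, let $z_n=x_{n,k}$ and $f_n=\gamma(\Phi_{\{n\}})$. By (2), a well $m$ of $C$ with rate $w_m$ contributes to the left side of (3) at least

$$w_m\max_{n\in D_m}z_n\ge\frac{w_m}{d^*}\sum_{n\in D_m}z_n.$$

Summing over $m$ gives $\sum_nf_nz_n\le d^*q^{max}$. By (4), fewer than $K$ heads have $f_n\le q^{max}/K$, and by (1) their values $z_n$ sum to less than $K$. The values of the other heads sum to at most $d^*K$. ■

Both conclusions fail for small $K$. Take a projective plane with $h$ points, and use the complements of its lines as members of weight 1. For $K=2$ the spread is zero. Proposition 1(ii), with $w=1$, gives a strict 2-cover with $\gamma(C)\le3h$ and arbitrarily small steps. All its wells are avoidable, yet the fan-outs are about $h-\sqrt h$. The point with value $1/3$ on every pair of $C$ satisfies (1)–(3), so the left side of (5) can reach $h/3$ while its right side is 1.

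Theorem 2 also applies to exact designs.

*Corollary 2:* Fix an integer $a\ge1$ and reals $A>0$ and $b>1$. Let $K$ be sufficiently large and $2K\le h\le K^b$. If a $K$-wise balanced design on $h$ points has at most $Ah^a$ blocks, counted with multiplicity, then every block with at least $K$ points omits at most $a$ points.

*Proof:* The nonempty complements of the blocks, with unit weights, form a system of spread zero. Apply Proposition 1(ii) with $w=1$ and $\delta=\varepsilon=2^{-a-1}$. The resulting cover has $\gamma(C)\le(A+2)h^a$, and $d^*(a,\varepsilon)=a$. A block with at least $K$ points corresponds to an avoidable well, so Theorem 2 applies. ■

The design of all $(h-a)$-subsets shows that the corollary is sharp. For equal block sizes it follows from [6], where a $2s$-design with block size at most $h-s$ is shown to have at least $\binom hs$ blocks.

For unequal sizes, multiplicities must be counted, so a bound on the rank of an incidence matrix cannot suffice. To see this, fix a $d$-set $D$ with $d<t$. For $Y\subseteq D$ and $n\notin D$, give the member $Y\cup\{n\}$ the weight $\Delta^{|Y|}f(0)$, where $f(s)=1/(t-s)$. These weights are positive by (11), and $p(T)=(t-s)f(s)=1$. Clearing denominators yields a $K$-wise balanced design with only $2^d(h-d)$ distinct blocks, some of which omit $d+1$ points.

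## VI. CONCLUSIONS AND FUTURE WORK

This paper treated strict K-covers as approximate designs and determined the gas needed for one well to precede a fixed number of heads, for large $K$ and at least $2K$ heads. The step of the linearization sets the exponent, through the approximate degree of AND. Under the hypotheses of Theorem 2, each well either precedes boundedly many heads or acts as a fixed charge on the supply. A search for such covers can therefore be confined to these two kinds of wells.

Three questions remain open: the price when $h/K$ tends to 1, the price at the excluded values of $\varepsilon$, and how slowly $K$ may grow with $h$ before Theorem 2 fails.
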